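# A short convergence proof for the inexact Bregman iteration

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the convergence theorem of Benfenati and Ruggiero for the inexact Bregman iteration. If the convex data fidelity function on $\mathbb R^n$ has bounded level sets and the errors are summable, one telescoping sum shows that the optimality gaps are summable. The iterates are then bounded, and all their limit points are minimizers. Neither a monotonicity property nor a rate estimate is needed. The original theorem also contains a bound on the last iterate, which is false under the printed hypotheses. We prove that bound under the descent condition used in its original derivation, and we give a substitute that does not need this condition.

**Keywords.** Bregman iteration, Inexact proximal methods, $\epsilon$-subgradients, Summable errors.

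## 1. Introduction

Variational image restoration minimizes a sum $f_0+\beta f_1$, where the convex function $f_0$ measures the misfit to the data, the convex function $f_1$ is a regularizer, and $\beta>0$. The Bregman iteration [2, 3] solves instead the sequence of problems

$$x^{(k)}\in\operatorname*{argmin}_x\ f_0(x)+\beta\big(f_1(x)-f_1(x^{(k-1)})-\langle p^{(k-1)},x-x^{(k-1)}\rangle\big),\tag{1}$$

with $p^{(k-1)}\in\partial f_1(x^{(k-1)})$. The factor multiplying $\beta$ is the Bregman distance of $f_1$.

In practice, for example with Poisson data, (1) is solved only approximately. Benfenati and Ruggiero [1] allow two errors: the optimality condition has a residual $\eta^{(k)}$, and $p^{(k)}$ is only an $\epsilon_k$-subgradient. Their main result [1, Proposition 4] asserts that limit points minimize $f_0$, provided that $f_0$ has bounded level sets, $\sum\|\eta^{(k)}\|<\infty$ and $\sum k\epsilon_k<\infty$.

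Inexact Bregman methods were studied earlier by Kiwiel [4], with approximate subgradients, and by Eckstein [5], with residuals. The difficulty with a residual is that it enters the estimates multiplied by an iterate, which is not known to be bounded. Eckstein assumes that $\sum\langle\eta^{(k)},x^{(k)}\rangle$ converges. Kaplan and Tichatschke [6] replace this assumption by a growth condition on the Bregman distance. Yang and Toh, whose methods use differentiable kernels, take a bounded feasible set as a standing assumption in [7] and include the norms of the iterates in the error conditions in [8].

The proof in [1] obtains convergence from a rate estimate. It takes a weighted sum of approximate descent inequalities, combines it with a sum of three-point inequalities, and bounds the residual terms by the diameter of the initial level set. The last-iterate estimates in [7, 8] also combine two such sums.

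Our aim is to show that convergence needs only the unweighted sum. A convex function with bounded level sets grows at least linearly, so the residual term can be absorbed by the optimality gap in the same inequality. Convergence and boundedness then follow together. This resembles the use of growth in [6], but here the growth comes from $f_0$ and costs no additional hypothesis. Our starting inequality is not new: it is a form of [1, (27)], based on the three-point identity of Chen and Teboulle [9], and we derive it in full.

One assertion of [1, Proposition 4] has to be corrected. The rate estimate [1, (30)] is derived from the descent inequality [1, (25)], which the inner stopping rule does not imply. Without that inequality the estimate can fail, and the iterates can leave the initial level set. We therefore state descent as a hypothesis for this estimate. All the other assertions are proved without it.

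Section 2 describes the scheme and contains the whole proof of the theorem. Section 3 states a last-iterate estimate that needs no descent, which is proved in Appendix A. Appendix B gives the counterexamples.

## 2. The inexact iterative procedure

### 2.1. The problem and the scheme

Throughout, $\beta>0$ and $f_0,f_1:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ are proper, lower semicontinuous and convex, with $\operatorname{dom}f_0\subseteq\operatorname{dom}f_1$. We assume that $f_0$ has a minimizer $\widehat x$.

**Definition 1** [10, §23]. *For $\epsilon\ge0$ and $y\in\operatorname{dom}F$, we write $p\in\partial_\epsilon F(y)$ if $F(x)\ge F(y)+\langle p,x-y\rangle-\epsilon$ for all $x$.*

The scheme of [1] starts from $x^{(0)}$ with $p^{(0)}=0\in\partial f_1(x^{(0)})$ and $\epsilon_0=0$. At step $k\ge1$, an inner solver returns a point $x^{(k)}$, a number $\epsilon_k\geq 0$ and vectors

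$$q^{(k)}\in\partial f_0(x^{(k)}),\qquad p^{(k)}\in\partial_{\epsilon_k}f_1(x^{(k)}),\qquad \eta^{(k)}=\tfrac1\beta q^{(k)}+p^{(k)}-p^{(k-1)}.\tag{2}$$

The inner stopping rule of [1] is

$$\|\eta^{(k)}\|\le\mu_k,\quad \epsilon_k\le\nu_k,\qquad\text{where}\quad\sum_k\mu_k<\infty,\quad\sum_k k\nu_k<\infty.\tag{3}$$

The inexact Bregman distance at $x^{(k)}$ is

$$\Delta_k(x)=f_1(x)-f_1(x^{(k)})-\langle p^{(k)},x-x^{(k)}\rangle+\epsilon_k.$$

It is nonnegative by Definition 1. Moreover, $\Delta_k(x^{(k)})=\epsilon_k$ and $\Delta_0(\widehat x)=f_1(\widehat x)-f_1(x^{(0)})$. We denote the scaled optimality gap by

$$r(x)=\frac{f_0(x)-f_0(\widehat x)}{\beta}\ge0,\qquad r_k=r(x^{(k)}).$$

For $k\ge1$, $r_k$ is finite because $\partial f_0(x^{(k)})$ is nonempty.

### 2.2. Convergence

**Proposition 1.** *Let the sequences satisfy (2).*

*(a) For every $k\ge1$,*

$$\Delta_k(\widehat x)\le\Delta_{k-1}(\widehat x)+\langle\eta^{(k)},x^{(k)}-\widehat x\rangle+\epsilon_k.\tag{4}$$

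*(b) Suppose that the level sets of $f_0$ are bounded and that $\sum_k(\|\eta^{(k)}\|+\epsilon_k)<\infty$, as is the case under (3). Then $\sum_{k\geq1} r_k<\infty$, the sequence $\{x^{(k)}\}$ is bounded, and each of its limit points minimizes $f_0$. If the minimizer is unique, then $x^{(k)}\to\widehat x$.*

*(c) Let $k\geq1$, and suppose that the descent condition*

$$f_0(x^{(i+1)})\le f_0(x^{(i)})+\beta\epsilon_i\tag{5}$$

*holds for $1\le i<k$. Then*

$$f_0(x^{(k)})\le f_0(\widehat x)+\frac\beta k\Big(f_1(\widehat x)-f_1(x^{(0)})+\sum_{i=1}^k\langle\eta^{(i)},x^{(i)}-\widehat x\rangle+\sum_{i=1}^k(i+1)\epsilon_i\Big).\tag{6}$$

*Proof.* (a) For $x\in\operatorname{dom}f_0$ we have

$$\Delta_k(x)-\Delta_{k-1}(x)=\langle p^{(k)}-p^{(k-1)},x^{(k)}-x\rangle+\epsilon_k-\Delta_{k-1}(x^{(k)}),$$

since both sides are affine in $x$, have the same slope, and agree at $x^{(k)}$. Add the subgradient inequality $r_k-r(x)\le\langle q^{(k)}/\beta,x^{(k)}-x\rangle$ and use $\Delta_{k-1}(x^{(k)})\ge0$. This gives

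$$r_k-r(x)+\Delta_k(x)\le\Delta_{k-1}(x)+\langle\eta^{(k)},x^{(k)}-x\rangle+\epsilon_k.\tag{7}$$

From now on take $x=\widehat x$, so that $r(x)=0$. Since $r_k\ge0$, (4) follows.

(b) Choose $R$ such that $r(y)\le1$ implies $\|y-\widehat x\|\le R$. By convexity, the point $y=\widehat x+(x^{(k)}-\widehat x)/(1+r_k)$ satisfies $r(y)\le r_k/(1+r_k)\le1$. Hence

$$\|x^{(k)}-\widehat x\|\le R(1+r_k).\tag{8}$$

By the Cauchy–Schwarz inequality, (7) now yields

$$\big(1-R\|\eta^{(k)}\|\big)\,r_k\le\Delta_{k-1}(\widehat x)-\Delta_k(\widehat x)+R\|\eta^{(k)}\|+\epsilon_k.$$

The partial sums of the right-hand side are bounded above, because the differences telescope and $\Delta_k\ge0$. The coefficient of $r_k$ tends to $1$. Therefore $\sum r_k<\infty$, and in particular $r_k\to0$. The iterates are bounded by (8), and their limit points minimize $f_0$ by lower semicontinuity. If $\widehat x$ is the only minimizer, it is the only limit point of a bounded sequence, and hence its limit.

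(c) By (5), $r_k\le r_i+\sum_{j=i}^{k-1}\epsilon_j$ for $1\le i\le k$. Summing over $i$, and then using (7), we obtain

$$kr_k\le\sum_{i=1}^k(r_i+i\epsilon_i)\le\Delta_0(\widehat x)+\sum_{i=1}^k\langle\eta^{(i)},x^{(i)}-\widehat x\rangle+\sum_{i=1}^k(i+1)\epsilon_i,$$

which is (6). □

**Remark.** Inequalities (4) and (6) are [1, (29)] and [1, (30)], with the same constants, and (5) is the inequality between the outer terms of [1, (25)]. Part (b) contains the convergence assertions of [1, Proposition 4] and does not use part (c). It weakens $\sum k\epsilon_k<\infty$ to $\sum\epsilon_k<\infty$, and it adds the summability of the gaps. The case of a differentiable regularizer [1, Corollary 1] is obtained by setting $\epsilon_k=0$, with the same correction to the rate estimate.

## 3. The last iterate without the descent condition

This section is not needed for Proposition 1. It provides a substitute for (6) when (5) is not known to hold.

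**Proposition 2.** *Let the sequences satisfy (2), and fix $k\ge1$. There are points $z_1,\dots,z_k$ in the convex hull of $\widehat x,x^{(1)},\dots,x^{(k-1)}$ such that*

$$r_k\le\frac{f_1(\widehat x)-f_1(x^{(0)})}{k}+\sum_{i=1}^k\frac{\langle\eta^{(i)},x^{(i)}-z_i\rangle+\epsilon_{i-1}}{k-i+1}+\epsilon_k.\tag{9}$$

*If the level sets of $f_0$ are bounded and $\|\eta^{(i)}\|+\epsilon_i=O(i^{-\alpha})$ for some $\alpha>1$, then $f_0(x^{(k)})-f_0(\widehat x)=O(1/k)$.*

The tolerances implemented in [1, (37)–(38)] decay in this way. For them, the $O(1/k)$ rate claimed in [1] for bounded level sets is therefore correct, with or without descent. Under (3) alone it can fail, as Appendix B shows.

## 4. Conclusions

For summable errors and bounded level sets, the convergence of the inexact Bregman iteration follows from the one-step inequality (7) and the growth bound (8). Descent is used only for the particular estimate (6), which is false if that hypothesis is simply omitted. Estimate (9) holds without it.

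## Appendix A.

We prove Proposition 2 with the moving comparison point of Zamani and Glineur [11]. This technique has also been applied to stochastic proximal methods [12].

*Proof.* Put $m_i=k-i+1$ and define

$$z_1=\widehat x,\qquad z_{i+1}=\Big(1-\frac1{m_i}\Big)z_i+\frac1{m_i}x^{(i)},\qquad V_i=r(z_i)+\frac{\Delta_{i-1}(z_i)}{m_i}.$$

All the $z_i$ lie in $\operatorname{dom}f_0$, and $V_1=\Delta_0(\widehat x)/k$. For $i<k$, the convexity of $r+\Delta_i/(m_i-1)$, followed by (7) at step $i$ with $x=z_i$, gives

$$\begin{aligned}
V_{i+1}&\le r(z_i)+\frac{r_i-r(z_i)+\Delta_i(z_i)}{m_i}+\frac{\epsilon_i}{m_i(m_i-1)}\\
&\le V_i+\frac{\langle\eta^{(i)},x^{(i)}-z_i\rangle}{m_i}+\frac{\epsilon_i}{m_i-1}.
\end{aligned}$$

At step $k$, inequality (7) with $x=z_k$ gives $r_k\le V_k+\langle\eta^{(k)},x^{(k)}-z_k\rangle+\epsilon_k$. Adding these inequalities proves (9), since $m_i-1=m_{i+1}$ and $\epsilon_0=0$.

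Under the additional hypotheses, the iterates are bounded by Proposition 1(b). The points $z_i$ are then bounded uniformly in $i$ and $k$. Hence the $i$-th numerator in the sum in (9) is at most $Ci^{-\alpha}$, with $C$ independent of $i$ and $k$. Splitting the sum at $k/2$, we get

$$\sum_{i=1}^k\frac{i^{-\alpha}}{k-i+1}\le\frac2k\sum_{i\ge1}i^{-\alpha}+\Big(\frac2k\Big)^{\alpha}(1+\log k)=O(1/k).$$

The other two terms of (9) are also $O(1/k)$. □

## Appendix B.

Let $n=1$, $\beta=1$, $f_0(x)=\frac12(x-t)^2$, $f_1(x)=\frac12x^2$, $x^{(0)}=0$ and $\epsilon_k=0$. These functions satisfy all the hypotheses of [1, Proposition 4], with $\widehat x=t$. Any real sequence $\{x^{(k)}\}$ satisfies (2), with

$$\eta^{(k)}=2x^{(k)}-x^{(k-1)}-t.$$

*Estimate (6) can fail without (5).* Take $t>0$. Perform every step exactly, that is, $x^{(k)}=(x^{(k-1)}+t)/2$, except for $x^{(5)}=3t$. Then $x^{(4)}=15t/16$, and the only nonzero residual is $\eta^{(5)}=65t/16$. For any admissible tolerances with $\mu_5>0$, rule (3) holds when $t$ is small enough. At $k=5$, however, (6) would read

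$$2t^2\le\frac15\Big(\frac{t^2}2+\frac{65t^2}{8}\Big)=\frac{69}{40}\,t^2,$$

which is false. Also $f_0(x^{(5)})>f_0(x^{(0)})$, so the iterates leave the level set whose diameter is used in [1, (33)].

*Rule (3) does not imply an $O(1/k)$ rate.* Take $t=0$. Let $x^{(k)}=j^{-2}$ when $k=2^j$ with $j\ge1$, and $x^{(k)}=0$ otherwise. Then $\sum_k|\eta^{(k)}|\le3\sum_j j^{-2}<\infty$, so (3) holds with $\mu_k=|\eta^{(k)}|$ and $\nu_k=0$. Along $k=2^j$ we have $kr_k=2^{j-1}/j^4\to\infty$.
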